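# The Domination Exponent of Max Clique Is 1/2 Unless P=NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutin, Vainshtein and Yeo proved that, unless P=NP, no polynomial time algorithm for `max clique` has an inverse polynomial domination ratio. We determine the exponential order of the best possible ratio. We give a deterministic polynomial time algorithm with domination ratio at least $2^{-n/2+cn/\log^3 n}$ on graphs with $n\ge2$ vertices, where $c>0$ is a constant. It allows arbitrary nonnegative rational vertex weights. Conversely, unless P=NP, ratio $2^{-(1/2-\epsilon)n}$ is unattainable for every $\epsilon>0$, even with unit weights. This converse uses the factor-two hardness of vertex cover, which follows from the Unique Games Conjecture and is proved unconditionally in a 2026 preprint. The same results hold for `max independent set` and `min vertex cover`.

**Keywords:** Combinatorial optimization; Domination analysis; Independent sets; Entropy

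## 1 Introduction

The domination ratio, due to Glover and Punnen [7], measures a heuristic by the fraction of feasible solutions that its output is guaranteed to match or beat. Gutin, Vainshtein and Yeo [8] call a problem $\mathcal{DOM}$-easy if a polynomial time algorithm makes this fraction inverse polynomial, and $\mathcal{DOM}$-hard otherwise. Their bounds for `max cut` and `max` $k$-`SAT` were improved to constants by Alon, Gutin and Krivelevich [2]. This paper sharpens the other half of their classification, Theorem 3.1 and Corollary 3.2 of [8]. These say that `max clique`, `max independent set` and `min vertex cover` are $\mathcal{DOM}$-hard unless P=NP.

The proof in [8] rules out ratios better than $2^{-\Omega(n^{0.4})}$. With Zuckerman's theorem [21], the same argument rules out $2^{-n^{1-\epsilon}}$. On the algorithmic side, for unit weights, the vertices missed by a maximal matching $M$ form an independent set $I$. The graph has at most $3^{|M|}2^{|I|}$ independent sets, and $I$ dominates its $2^{|I|}$ subsets. This gives ratio $3^{-n/2}\approx2^{-0.79n}$, and we know of no better earlier guarantee. Berend, Skiena and Twitto [6] obtained strong dominance bounds for `min vertex cover`, but their measure also counts infeasible solutions as dominated.

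We prove that the correct order is $2^{-n/2+o(n)}$. Our two main results hold for all three problems.

* **Algorithm (Theorem 4.7).** A deterministic polynomial time algorithm has domination ratio at least $2^{-n/2+cn/\log^3n}$, for all nonnegative rational weights. This needs no complexity assumption.
* **Hardness (Theorem 3.1).** Unless P=NP, no such algorithm has ratio $2^{-(1/2-\epsilon)n}$, even for unit weights. This is a short counting argument applied to the vertex cover gap of Khot and Regev [13], which the preprints [18, 19] make unconditional. Without those preprints, the argument gives the constant $1-1/\sqrt2$ in place of $1/2$.

The algorithm is the main contribution. Its central step finds, in any graph $G$ with $i(G)$ independent sets, an independent set of size at least $\frac23(\log_2 i(G)-n/2)$. This is a counting analogue of the theorem of Nemhauser and Trotter [17], which gives size $2\alpha(G)-n$, where $\alpha(G)$ is the independence number. Their bound is vacuous when $\alpha(G)\le n/2$, although such a graph can have $2^{0.79n}$ independent sets. We instead write down a linear program that is satisfied by the *entropies* of the vertices in a random independent set, and round an optimal solution of it.

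Several of our tools are borrowed. The quantity $2^{n/2}$ is familiar from the bounds of Alon [1] and Kahn [9] on the number of independent sets in regular graphs, and Kahn's proof uses entropy. Revealing variables in random order goes back to Radhakrishnan [20]. Revealing a few vertices in order to exclude many others is the idea of Kleitman and Winston [14]. Our rounding is the fractional local ratio method of Bar-Yehuda et al. [5]. The removal of short odd cycles, used only for the term $n/\log^3n$, follows [4, 16].

## 2 Terminology and Notation

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices and nonnegative rational weights $w_v$. Algorithms are deterministic and logarithms are to base 2. We write $N(v)$ and $N[v]$ for the open and closed neighbourhoods of $v$, and $w(S)=\sum_{v\in S}w_v$. Let $i(G)$ be the number of independent sets of $G$, including the empty set. The *excess* of $G$ is
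$$\operatorname{ex}(G)=\log i(G)-n/2 .$$

For an independent set $I$, let $\operatorname{domn}(I)$ be the number of independent sets $J$ with $w(J)\le w(I)$. Counting the subsets of $I$ gives $\operatorname{domn}(I)\ge2^{|I|}$. The *domination ratio* $\operatorname{domr}(\mathcal A,n)$ of an algorithm $\mathcal A$ is the minimum of $\operatorname{domn}(I)/i(G)$ over all instances with $n$ vertices, where $I$ is the output of $\mathcal A$. The *domination exponent* of a problem is the infimum of all $\gamma$ such that some polynomial time algorithm has ratio at least $2^{-\gamma n}$ for all large $n$.

The independent sets of $G$ are the cliques of its complement. They are also the complements of the vertex covers of $G$. Both correspondences preserve $n$ and the ranking of solutions, so it suffices to treat `max independent set`.

We write $H$ for Shannon entropy and $h$ for the binary entropy function. We use the standard estimates
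$$\sum_{j\le\delta n}\binom nj\le2^{h(\delta)n}\quad(\delta\le1/2),\qquad\binom ma\ge\frac{2^{mh(a/m)}}{m+1}.\tag{1}$$
Concavity of the logarithm gives, for $p\in[0,1]$ and every real $\beta$,
$$h(p)\le\beta p+\log(1+2^{-\beta}).\tag{2}$$

## 3 Upper Bounds on the Domination Ratio

Call $\gamma$ a *gap constant* if, for every sufficiently small $\delta>0$, it is NP-hard to distinguish graphs with $\alpha(G)\ge(\gamma-\delta)n$ from graphs with $\alpha(G)\le\delta n$. The work on 2-to-2 games (see [11, 12]) shows that $1-1/\sqrt2$ is a gap constant. Khot and Regev [13] proved that $1/2$ is one, assuming the Unique Games Conjecture. That conjecture is proved in the preprint [18], and [19] gives a direct reduction for unweighted graphs.

**Theorem 3.1** *Let $\gamma$ be a gap constant and let $\epsilon>0$. Unless P=NP, no polynomial time algorithm for unweighted* `max independent set`, `max clique` *or* `min vertex cover` *has domination ratio at least $2^{-(\gamma-\epsilon)n}$ for all large $n$. By [13, 18, 19], this applies to $\gamma=1/2$.*

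**Proof:** Suppose $\mathcal A$ is such an algorithm. Choose a small $\delta>0$ with $\delta+h(\delta)<\epsilon$. If $\alpha(G)\ge(\gamma-\delta)n$, then $i(G)\ge2^{(\gamma-\delta)n}$. By (1), an independent set of size at most $\delta n$ then dominates at most the fraction
$$2^{h(\delta)n-(\gamma-\delta)n}<2^{-(\gamma-\epsilon)n}$$
of all solutions. So for large $n$ the output of $\mathcal A$ has more than $\delta n$ vertices. This cannot happen when $\alpha(G)\le\delta n$. Hence $\mathcal A$ distinguishes the two cases. □

It is noted in [8] that $\mathcal{DOM}$-hardness extends to other hereditary properties. The exponent, however, depends on the property. Consider `max induced bipartite subgraph`, whose feasible solutions are the vertex sets that induce bipartite graphs. Bansal and Khot [3] proved the following under the Unique Games Conjecture: for every $\delta>0$, it is NP-hard to find an independent set of size $\delta n$ in a graph that has two disjoint independent sets of size $(1/2-\delta)n$.

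**Proposition 3.2** *Assume P≠NP and the Unique Games Conjecture (see [18]). Then* `max induced bipartite subgraph` *has domination exponent 1.*

**Proof:** Every algorithm has ratio at least $2^{-n}$. Suppose one has ratio $2^{-(1-\epsilon)n}$, and choose a small $\delta$ with $2\delta+h(2\delta)<\epsilon$. The graphs of Bansal and Khot have at least $2^{(1-2\delta)n}$ feasible solutions. As above, the output must have more than $2\delta n$ vertices. Its larger colour class is an independent set of size more than $\delta n$. □

## 4 An Algorithm with Exponent 1/2

Let $P(G)$ be the following polytope. It has a variable $x_v\in[0,1]$ for each vertex, and a variable $z_{uv}\ge0$ for each *ordered* pair of adjacent vertices. The constraints are
$$\sum_{v\in N(u)}z_{uv}\le2(1-x_u)\tag{3}$$
for every vertex $u$, and
$$x_u+x_v\le1+\beta z_{uv}+\beta'z_{vu}\qquad\text{for }(\beta,\beta')\in\left\{\left(\tfrac32,\tfrac98\right),\left(\tfrac94,\tfrac34\right)\right\}\tag{4}$$
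for every ordered adjacent pair $(u,v)$. Thus the usual edge constraints may be violated, but each vertex has a limited budget for violations.

**Lemma 4.1** *There is a point $(x,z)\in P(G)$ such that $\sum_{v\in V}x_v=\log i(G)$ and $\sum_{v\in L}x_v\le\log i(G[L])$ for every $L\subseteq V$.*

**Proof:** Let $J$ be a uniformly random independent set. Let $X_v$ be the indicator of $v\in J$, write $X_S=(X_v)_{v\in S}$, and put $d_u=|J\cap N(u)|$. Define $x_v$ as the average, over all orderings of $V$, of the entropy of $X_v$ conditioned on the variables that precede it. Define
$$z_{uv}=\mathbb E\,[X_v/d_u],$$
where $0/0=0$.

Clearly $0\le x_v\le1$, and the chain rule gives $\sum_vx_v=H(X_V)=\log i(G)$. Dropping the conditioning on vertices outside $L$ cannot decrease entropy. Hence $\sum_{v\in L}x_v\le H(X_L)\le\log i(G[L])$.

Generate the ordering by giving the vertices independent uniform times in $[0,1]$. This shows that
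$$x_v=\int_0^1\mathbb E_{R_t}\,H\big(X_v\mid X_{R_t\setminus\{v\}}\big)\,dt,\tag{5}$$
where $R_t$ contains each vertex with probability $t$, independently of the other vertices and of $J$.

We first check (3). Once a neighbour of $u$ is known to lie in $J$, we know that $X_u=0$. So (5) gives
$$x_u\le\int_0^1\mathbb E(1-t)^{d_u}\,dt=\mathbb E\frac1{1+d_u}\le1-\frac12\Pr(d_u\ge1).$$
Since $\sum_{v\in N(u)}z_{uv}=\Pr(d_u\ge1)$, this is (3).

We next check (4). Both pairs $(\beta,\beta')$ satisfy $(1+2^{-\beta})(1+2^{-\beta'})\le2$. Indeed, the two products are less than $1.36\cdot1.46$ and $1.25\cdot1.6$ respectively. By (2),
$$h(p)+h(p')\le1+\beta p+\beta'p'\qquad\text{for all }p,p'\in[0,1].\tag{6}$$

Fix an edge $uv$ and a time $t$, and put $R=R_t\setminus\{u,v\}$. Let $p_u$ and $p_v$ be the conditional probabilities of $u\in J$ and $v\in J$, given $R$ and $J\cap R$. Let $O_u$ be the indicator of the event $J\cap R\cap N(u)=\emptyset$, and define $O_v$ likewise. Then
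$$h(p_u)+h(p_v)\le1+\beta\,p_vO_u+\beta'\,p_uO_v.\tag{7}$$
If $O_u=O_v=1$, this is (6). Otherwise one of $p_u,p_v$ is zero, and the left side is at most 1.

The integrands in (5) for $u$ and $v$ are at most $\mathbb E\,h(p_u)$ and $\mathbb E\,h(p_v)$, because these condition on fewer variables. Also, since $v\notin R$,
$$\mathbb E[p_vO_u]=\mathbb E[X_vO_u]=\mathbb E\big[X_v(1-t)^{d_u-1}\big],$$
and the integral of this over $t\in[0,1]$ is $z_{uv}$. The same holds with $u$ and $v$ exchanged. Taking expectations in (7) and integrating gives (4). □

We do not know how to compute the point of Lemma 4.1, but there is no need to, since every point of $P(G)$ can be rounded.

**Lemma 4.2** *Given a rational point $(x,z)\in P(G)$ and nonnegative rational weights $w'_v$, one can find in polynomial time an independent set $I$ with*
$$w'(I)\ge\frac23\sum_{v\in V}w'_v\left(x_v-\frac12\right).$$

**Proof:** Put $\theta_v=x_v-1/2$ and $A=\{v:\theta_v>0\}$. We claim that every edge $uv$ inside $A$ satisfies
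$$\theta_u\theta_v\le\tfrac34(\theta_uz_{uv}+\theta_vz_{vu}).\tag{8}$$
By symmetry assume $\theta_u\ge\theta_v$, and let $\lambda=\theta_u/(\theta_u+\theta_v)\ge1/2$. Constraint (4) reads $\theta_u+\theta_v\le\beta z_{uv}+\beta'z_{vu}$. Multiplying it by $\theta_u\theta_v/(\theta_u+\theta_v)=(1-\lambda)\theta_u=\lambda\theta_v$ gives
$$\theta_u\theta_v\le\beta(1-\lambda)\,\theta_uz_{uv}+\beta'\lambda\,\theta_vz_{vu}.$$
Use the pair $(3/2,9/8)$ if $\lambda\le2/3$, and the pair $(9/4,3/4)$ otherwise. In both cases the two coefficients are at most $3/4$, which proves (8).

Let $U\subseteq A$ be nonempty. Constraint (3) says that $\sum_vz_{uv}\le1-2\theta_u$. Together with (8), this gives
$$\sum_{u\in U}\theta_u\,\theta(N[u]\cap U)=\sum_{u\in U}\theta_u^2+2\sum_{uv\in E(G[U])}\theta_u\theta_v\le\sum_{u\in U}\theta_u\Big(\theta_u+\tfrac32(1-2\theta_u)\Big)\le\tfrac32\,\theta(U).$$
Hence some $u\in U$ has $\theta(N[u]\cap U)\le3/2$.

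We now apply the fractional local ratio method. Give each $v\in A$ the residual weight $w'_v$. At step $j$, let $U_j$ be the set of vertices of $A$ with positive residual weight, and stop if it is empty. Otherwise choose $v_j\in U_j$ such that $B_j=N[v_j]\cap U_j$ has $\theta(B_j)\le3/2$. Let $y_j$ be the residual weight of $v_j$, and subtract $y_j$ from the residual weight of every vertex of $B_j$.

The process ends after $r\le n$ steps, with no residual weight positive. Therefore
$$\sum_{v\in V}w'_v\theta_v\le\sum_{v\in A}w'_v\theta_v\le\sum_{j=1}^ry_j\,\theta(B_j)\le\frac32\sum_{j=1}^ry_j .$$

Start with $I=\emptyset$ and scan $v_r,\dots,v_1$, adding a vertex to $I$ whenever it has no neighbour in $I$. For each $j$, the set $I$ contains some $v_k\in N[v_j]$ with $k\ge j$. Since $U_k\subseteq U_j$, this vertex lies in $B_j$. The final residual weight of each $v_k$ is exactly zero, so $w'_{v_k}=\sum_{j:\,v_k\in B_j}y_j$. Consequently $w'(I)=\sum_jy_j|I\cap B_j|\ge\sum_jy_j$. □

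Maximize $\sum_vx_v$ over $P(G)$ by linear programming, and round with unit weights. The two lemmas give the following.

**Theorem 4.3** *In every graph $G$, one can find in polynomial time an independent set of size at least $\frac23\big(\log i(G)-n/2\big)$.*

The constant $1/2$ here is a threshold. For fixed $\sigma>1/2$, we can find an independent set of linear size whenever $i(G)\ge2^{\sigma n}$. For fixed $\sigma<1/2$ that task is NP-hard, given that $1/2$ is a gap constant.

To pass from weight to domination, we need to count small independent sets. We use the following case of the Kruskal–Katona theorem [10, 15]: for integers $0\le a\le j\le m$, any $\binom mj$ distinct sets of size $j$ contain at least $\binom ma$ distinct sets of size $a$.

**Lemma 4.4** *Let $0\le a\le m$ be integers. A graph with at least $2^m$ independent sets has at least $\binom ma$ independent sets of size at most $a$.*

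**Proof:** Let $f_j$ be the number of independent sets of size $j$. We may assume $f_a<\binom ma$. Then $f_j=0$ for $j>m$, and the Kruskal–Katona theorem gives $f_j<\binom mj$ for $a<j\le m$. Hence $\sum_{j\le a}f_j\ge2^m-\sum_{j>a}\binom mj\ge\binom ma$. □

Consider the following algorithm $\mathcal B$. For each $T\in\{w_u:u\in V\}$, it puts $w'_v=\min(w_v,T)$, maximizes $\sum_vw'_v(x_v-1/2)$ over $P(G)$, and rounds an optimal point by Lemma 4.2. It outputs the heaviest, with respect to $w$, of the resulting sets and the $n$ single vertices. It runs in polynomial time.

**Proposition 4.5** *There is an absolute constant $\xi_0>0$ such that, whenever $\operatorname{ex}(G)\ge\xi_0$, the output $I$ of $\mathcal B$ satisfies $\operatorname{domn}(I)\ge2^{1.01\operatorname{ex}(G)}$.*

**Proof:** Put $\xi=\operatorname{ex}(G)$ and $W=w(I)$. If $W=0$, then all weights vanish and $\operatorname{domn}(I)=i(G)\ge2^{2\xi}$, since $\log i(G)\le n$. So let $W>0$, and suppose that $\operatorname{domn}(I)<2^{1.01\xi}$. We will show that $\mathcal B$ finds a set of weight greater than $W$.

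We use three pairs of constants:

| $j$ | $b_j$ | $\sigma_j$ | $\sigma_j\,h\big(1/(b_j\sigma_j)\big)$ |
|---|---|---|---|
| 1 | $5/2$ | $11/10$ | $1.040\ldots$ |
| 2 | $10/3$ | $4/3$ | $1.025\ldots$ |
| 3 | $4$ | $5/3$ | $1.016\ldots$ |

Every entry of the last column exceeds $1.01$. By (1), we can therefore fix $\xi_0$ so that, for all $\xi\ge\xi_0$ and $j=1,2,3$,
$$\binom{\lfloor\sigma_j\xi\rfloor}{\lfloor\xi/b_j\rfloor}\ge2^{1.01\xi}.\tag{9}$$

Let $L(t)=\{v:w_v\le t\}$ and $s(t)=\log i(G[L(t)])$. The function $s$ is nondecreasing. Put $t_0=0$ and $t_j=b_jW/\xi$. Every subset of $L(t_j)$ with at most $\xi/b_j$ vertices has weight at most $W$. If $s(t_j)\ge\sigma_j\xi$, then Lemma 4.4 and (9) would give $\operatorname{domn}(I)\ge2^{1.01\xi}$. Hence
$$s(t_j)<\sigma_j\xi\qquad(j=1,2,3).\tag{10}$$

Let $(x,z)$ be the point of Lemma 4.1. We have $\sum_v(x_v-1/2)=\xi$ and $x_v-1/2\le x_v/2$. So, for every $t\ge0$,
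$$\sum_{v\notin L(t)}\left(x_v-\tfrac12\right)\ge\xi-\frac12\sum_{v\in L(t)}x_v\ge\xi-\frac{s(t)}2 .$$
Define
$$F(T)=\sum_v\min(w_v,T)\left(x_v-\tfrac12\right)=\int_0^T\sum_{v\notin L(t)}\left(x_v-\tfrac12\right)dt .$$
By (10),
$$F(t_3)\ge\sum_{j=1}^3(t_j-t_{j-1})\left(1-\frac{\sigma_j}2\right)\xi=\left(\frac98+\frac5{18}+\frac19\right)W=\frac{109}{72}W>\frac32W.$$

The function $F$ is continuous and piecewise linear, with breakpoints only at the vertex weights. It vanishes at 0 and is constant beyond the largest weight. Thus $F(T)>3W/2$ for some $T\in\{w_u:u\in V\}$. For this $T$, the linear program solved by $\mathcal B$ has value at least $F(T)$. Lemma 4.2 then yields a set $I'$ with $w(I')\ge w'(I')>W$, a contradiction. □

Proposition 4.5 already gives domination ratio $\Omega(2^{-n/2})$: when $\operatorname{ex}(G)<\xi_0$, every solution has ratio at least $1/i(G)>2^{-n/2-\xi_0}$. To go further, we treat graphs whose excess is close to zero. Let $n\ge2$ and put $\ell=2\lceil\log n\rceil+1$.

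**Proposition 4.6** *There is a polynomial time algorithm $\mathcal C$ that finds an independent set of size at least $n/(2^{16}\ell^3)$ whenever $\operatorname{ex}(G)>-n/(4\ell)$.*

**Proof:** Put $\delta=1/(16\ell)$, $r=256\ell^2$ and $G_1=G$. In round $j=1,\dots,r$, the algorithm greedily chooses a maximal family $\mathcal F_j$ of vertex-disjoint odd cycles of length at most $\ell$ in $G_j$. Such cycles are found by breadth-first search. It deletes their edges to obtain $G_{j+1}$. Let $U_j$ be the set of vertices not covered by $\mathcal F_j$.

Suppose first that $|U_j|\ge\delta n$ for some $j$. The graph $G_j[U_j]$ has no odd cycle of length at most $\ell$. Choose a vertex of it, let $B_k$ be the ball of radius $k$ about that vertex, and take the least $k$ with $|B_{k+1}|\le2|B_k|$. Then $2^k\le|B_k|\le n$, so $2k+1\le\ell$ and $B_k$ induces a bipartite graph. Keep its larger colour class, which has at least $|B_{k+1}|/4$ vertices. Delete $B_{k+1}$ and repeat in the remaining graph.

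The kept vertices form a set $S$ that is independent in $G_j$ and has $|S|\ge\delta n/4$. Each round deletes at most two edges at a vertex, so $G[S]$ has maximum degree at most $2r$. The greedy algorithm now finds an independent set of $G$ of size at least $\delta n/(4(2r+1))\ge n/(2^{16}\ell^3)$.

Suppose now that $|U_j|<\delta n$ for all $j$. In this case $\mathcal C$ outputs $\emptyset$, and we must show that $\operatorname{ex}(G)\le-n/(4\ell)$. Let $J$ and $d_u$ be as in the proof of Lemma 4.1. Let $R$ contain each vertex with probability $\delta$, independently of the other vertices and of $J$. Let $p_v$ be the conditional probability of $v\in J\setminus R$, given $R$ and $J\cap R$. Subadditivity of entropy gives
$$\log i(G)\le\delta n+\mathbb E\sum_vh(p_v).\tag{11}$$

Let $O_u$ be the indicator of the event $J\cap R\cap N(u)=\emptyset$. Note that $O_u=0$ implies $p_u=0$. For a cycle $C$, put $Y_C=\sum p_vO_u$, where the sum is over ordered pairs $(u,v)$ of consecutive vertices of $C$. We claim that every odd cycle satisfies
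$$\sum_{v\in C}h(p_v)\le\frac{|C|-1}2+2Y_C.\tag{12}$$
By (2), $h(p)\le1/3+2p$. If $O_u=1$ for all $u\in C$, then (12) follows, because $|C|/3\le(|C|-1)/2$. Otherwise, remove a vertex with $O_u=0$ and split the rest of $C$ into $(|C|-1)/2$ edges. Each of these edges $uv$ contributes at most $1+2p_vO_u+2p_uO_v$, by the argument used for (7). This proves (12).

The cycles of one round are vertex-disjoint and have length at most $\ell$. So, for every $j$,
$$\sum_vh(p_v)\le\delta n+\frac n2\left(1-\frac1\ell\right)+2\sum_{C\in\mathcal F_j}Y_C .$$
The cycles of all rounds are edge-disjoint. Hence
$$\mathbb E\sum_{j=1}^r\sum_{C\in\mathcal F_j}Y_C\le\sum_u\sum_{v\in N(u)}\mathbb E[p_vO_u]\le\sum_u\mathbb E\big[d_u(1-\delta)^{d_u}\big]\le\frac n\delta .$$
Averaging over the rounds and using (11), we obtain
$$\log i(G)\le\frac n2-\frac n{2\ell}+2\delta n+\frac{2n}{\delta r}=\frac n2-\frac n{4\ell}.\qquad\square$$

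**Theorem 4.7** *There is a constant $c>0$ such that* `max independent set`, `max clique` *and* `min vertex cover`, *with nonnegative rational vertex weights, admit deterministic polynomial time algorithms with domination ratio at least $2^{-n/2+cn/\log^3n}$ for all $n\ge2$.*

**Proof:** Put $a=n/(2^{16}\ell^3)$ and $\xi=\operatorname{ex}(G)$. If $a<2\xi_0$, then $n$ is bounded by a constant and we solve the instance exactly. The ratio is then 1, which suffices provided $c\le1/2$. Otherwise, run $\mathcal B$ and $\mathcal C$ and return the heavier output $I$. We have
$$\log\frac{\operatorname{domn}(I)}{i(G)}=-\frac n2+\big(\log\operatorname{domn}(I)-\xi\big),$$
and we bound the bracket in three cases.

* If $\xi\le-n/(4\ell)$, the bracket is at least $n/(4\ell)$.
* If $-n/(4\ell)<\xi\le a/2$, then $\mathcal C$ finds at least $a$ independent vertices. So $\operatorname{domn}(I)\ge2^a$, and the bracket is at least $a/2$.
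* If $\xi>a/2$, then $\xi\ge\xi_0$. By Proposition 4.5, the bracket is at least $0.01\xi>a/200$.

In every case the bracket is $\Omega(n/\log^3n)$. □

Theorems 3.1 and 4.7 together give the result in the title.

**Corollary 4.8** *Unless P=NP, and given that $1/2$ is a gap constant [13, 18, 19], the domination exponent of* `max clique`, `max independent set` *and* `min vertex cover` *is exactly $1/2$. This holds both for unit weights and for nonnegative rational weights.*

## 5 Further Research

The second-order term remains open. We gain $\Omega(n/\log^3n)$ in the exponent over $2^{-n/2}$, whereas Theorem 3.1 excludes only a linear gain. Semidefinite programming may improve the power of the logarithm.

For independent sets in $k$-uniform hypergraphs, the gap of Khot and Regev [13] suggests the exponent $1-1/k$. We do not have a matching algorithm for $k\ge3$. The difficulty is that revealing one vertex of an edge no longer excludes any other vertex.

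Finally, Corollary 4.8 and Proposition 3.2 exhibit the exponents $1/2$ and $1$ among induced subgraph problems for hereditary properties. We do not know the exponent for induced forests or induced planar subgraphs.
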